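\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\rE}{{\mathbb E}}
\newcommand{\rP}{{\mathbb P}}
\newcommand{\rR}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\reg}{\mathrm{REG}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\FG}{\mathrm{FG}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Set-Valued Feel-Good Thompson Sampling\\ for Structured Contextual Bandits}
\author{Claude}
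\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feel-Good Thompson Sampling has regret $O(\sqrt{KT\ln N})$ against an adaptive adversary, for any class of $N$ reward functions that is linearly embeddable in dimension $K$. This bound ignores linear relations between different contexts. We show that if the class spans a space of dimension $d$, and each context has at most $A$ actions, then the regret can be reduced to
\[
\tilde O\Big(\sqrt T\,\min\big\{\sqrt{K\ln N},\ (Kd\ln N\ln A)^{1/4}\big\}\Big).
\]
When $A$ is polynomial and $d/K\ll\ln N\ll d$, this improves polynomially both on the Feel-Good bound and on the recent minimax bound of Jin for linear bandits. The general theorem allows arbitrary priors, kernels and misspecification. Its algorithm is a version of Feel-Good Thompson Sampling in which each model predicts a convex set of reward vectors. We also prove a lower bound that matches up to logarithmic factors. In particular, we determine the minimax regret of sparse linear bandits with adaptive action sets, for every sparsity and every number of actions.
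\end{abstract}

\section{Introduction}

We study stochastic contextual bandits whose contexts are chosen adaptively. A player and an adversary interact for $T$ rounds, and round $t$ has three steps.
\begin{itemize}
\item The adversary presents a context $x_t$, with an action set $\cA(x_t)\subset\{1,\ldots,A\}$, where $A\ge2$.
\item The player selects $a_t\in\cA(x_t)$.
\item The player receives $r_t=f_*(x_t,a_t)+\epsilon_t$, where $\epsilon_t$ is centered noise.
\end{itemize}
The unknown function $f_*$ is fixed in advance. The context $x_t$ may depend on $f_*$, on the history $S_{t-1}=\{(x_s,a_s,r_s)\}_{s<t}$, and on private randomness. We want to bound
\[
\sum_{t=1}^T\rE\,\reg_t,\qquad \reg_t=\max_{a\in\cA(x_t)}f_*(x_t,a)-f_*(x_t,a_t).
\]

Zhang \cite{zhang} introduced Feel-Good Thompson Sampling for this problem. His main theorem bounds its regret in terms of a decoupling coefficient and a log partition function. Suppose that $f_*$ belongs to a class $\cF$ of $N$ functions that is \emph{linearly embeddable} in dimension $K$:
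\begin{equation}
f(\theta,x,a)=w(\theta,x)^\top\phi(x,a),\qquad\phi(x,a)\in\rR^K.\label{eq:embed}
\end{equation}
This always holds with $K=A$. The theorem then gives regret $O(\sqrt{KT\ln N})$. Zhang points out that the analysis does not exploit further structure in the class, and asks whether it can be made to do so.

We answer this question for linear structure. The number $K$ bounds the dimension of $\cF$ at one context. Let $d$ be its dimension over all contexts together, that is, the dimension of its linear span. We prove that the regret can also be bounded by
\begin{equation}
\tilde O\big(\sqrt T\,(Kd\ln N\ln A)^{1/4}\big),\label{eq:intro}
\end{equation}
where $\tilde O$ hides logarithms of $d$ and $T$. This is the geometric mean of Zhang's bound and of the rate $\sqrt{dT\ln A}$ that is available against an oblivious adversary. For $\ln(\eu d)\le\ln N\le d$ and $T\ge d^2$, we show that the smaller of \eqref{eq:intro} and $\sqrt{KT\ln N}$ is optimal up to such logarithms. In terms of these parameters, therefore, the Feel-Good bound can be improved exactly when $d\ln A\ll K\ln N$.

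\section{Related Work}

Regret of order $\sqrt{KT\ln N}$ is also achieved by reductions to online regression \cite{foster,zhu}. Later work on optimistic posteriors obtained small-loss bounds \cite{neu}, variance-dependent bounds \cite{ligu} and high-probability bounds \cite{lizhaogu}. In the worst case these results keep the same order.

For linear rewards in dimension $d$, regret $\sqrt{dT}$ is attainable, up to logarithms of $A$ and $T$, if the contexts are fixed in advance \cite{chu}. The adaptive case was settled by Jin \cite{jin}, whose paper is the closest to ours. For the class of all linear functions, Jin proved that the minimax regret is $A^{1/4}\sqrt{dT}$ when $A\le d$, and $\sqrt{dT}\min\{\sqrt d,(d\ln A)^{1/4}\}$ when $A\ge d$, up to logarithmic factors. These bounds do not benefit from the class being small, while Zhang's bound does not benefit from its span being small. Table~\ref{tab} compares both with our result. Its sparse entry $\sqrt{sdT}$ was first obtained in \cite{aps12}.

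\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
Class & Zhang \cite{zhang} & Jin \cite{jin} & This paper\\\hline
$N$ linear functions, $K\ln N\ge d$ & $(K\ln N)^{1/2}$ & $\min(A,d)^{1/4}d^{1/2}$ & $(Kd\ln N)^{1/4}$\\
$s$-sparse vectors, $A\ge d$ & $s^{1/2}d^{1/2}$ & $d^{3/4}$ & $s^{1/4}d^{1/2}$\\
$p\times p$ matrices of rank $r$, $A\ge p^2$ & $r^{1/2}p^{3/2}$ & $p^{3/2}$ & $r^{1/4}p^{5/4}$
\end{tabular}
\caption{The coefficient of $\sqrt T$ for polynomial $A$, without logarithmic factors. Theorem~\ref{thm:lower} matches the first two rows of the last column.}
\label{tab}
\end{table}

Several of our ingredients come from earlier work. From Jin \cite{jin} we take the idea of repairing a ridge estimate along offered actions, treating each list of repairs as an expert, and charging confidence widths to the actions played. Indexing experts by their mistakes goes back at least to \cite{bendavid}. Jin fits the ridge estimate to the rewards. We fit it to the forecasts of an online regression method, as in the confidence sets of \cite{aps12}. This makes the number of repairs depend on $\ln N$ instead of $d$. We aggregate the experts by Zhang's posterior, extended to set-valued models. The way these models are scored is related to defensive forecasting \cite{vovk} and to estimation with imprecise hypotheses \cite{appel}.

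Our lower bound, like Jin's, hides one good action in each of many blocks. Jin's proof uses a Gaussian prior and its conjugate posterior, which a small class does not provide. We let the adversary withdraw directions that have been played too often, and show that a sparse prior then has a product posterior. An adversary that withdraws the advantage of a frequently played arm appears, for a different problem, in \cite{bcc}.

Our results are statistical. Like the algorithms of \cite{jin}, ours maintains exponentially many experts. It is tuned with knowledge of $T$ and of the complexity parameters.

\section{Set-Valued Feel-Good Thompson Sampling}

For each context $x$, fix a compact convex set $\cG(x)\subset[-1,1]^{\cA(x)}$ that is known to contain the vector $f_*(x,\cdot)$. If $f_*$ lies in a finite class, we may take the convex hull of the class at $x$.

\subsection{Sampling from Set-Valued Models}

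Let $\cE$ be a finite set of models with a positive prior $q_1$. At time $t$, model $e$ announces a nonempty compact convex set $C_t^e\subset\cG(x_t)$, computed from $S_{t-1}$ and $x_t$. We call $e$ \emph{valid} at time $t$ if $f_*(x_t,\cdot)\in C_t^e$. Its optimistic value is
\[
v_t^e=\max\{g(a):g\in C_t^e,\ a\in\cA(x_t)\},
\]
and $a_t^e$ denotes an action that attains the maximum. Let $q_t$ be the current posterior, and let $\pi_t$ be the law of $a_t^e$ under $e\sim q_t$. Write $\ip{g}{g'}_t=\rE_{a\sim\pi_t}g(a)g'(a)$, with seminorm $\|\cdot\|_t$.

To score a set by a least squares loss, we select one point from it. We select the points so that the models agree as much as possible:
\begin{equation}
(g_t^e)_{e\in\cE}\in\arg\min\Big\{\rE_{e\sim q_t}\big\|g^e-\rE_{e'\sim q_t}g^{e'}\big\|_t^2:\ g^e\in C_t^e\text{ for all }e\Big\}.\label{eq:rep}
\end{equation}
Put $\bar g_t=\rE_{e\sim q_t}g_t^e$ and $h_t^e=g_t^e-\bar g_t$. The objective equals $\min_c\rE_{e\sim q_t}\|g^e-c\|_t^2$. Hence each $g_t^e$ is a point of $C_t^e$ nearest to $\bar g_t$, and convexity gives
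\begin{equation}
\ip{g-\bar g_t}{h_t^e}_t\ge\|h_t^e\|_t^2\qquad\text{for all }g\in C_t^e.\label{eq:proj}
\end{equation}
Algorithm~\ref{alg} uses these points in the likelihood. When every set is a singleton, it is Zhang's algorithm.

\begin{algorithm}[H]
\caption{Set-Valued Feel-Good Thompson Sampling, with $\eta=1/150$ and $\lambda>0$}
\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\ldots,T$}
\STATE Receive $x_t$, and compute $C_t^e$, $v_t^e$, $a_t^e$ and the points $g_t^e$ of \eqref{eq:rep}
\STATE Sample $e_t\sim q_t$, play $a_t=a_t^{e_t}$, and receive $r_t$
\STATE Set $q_{t+1}(e)\propto q_t(e)\exp\big(-\eta(g_t^e(a_t)-r_t)^2+\lambda v_t^e\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Models Built from Repaired Forecasts}
\label{sec:models}

We now construct models from two inputs. The first is an arbitrary family $f(\theta,x,a)$ with a prior $p_0$. It is used only to produce the forecasts
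\[
y_t=\rE_{\theta\sim p_t}\max\big(-1,\min(1,f(\theta,x_t,a_t))\big),\qquad
p_t(\theta)\propto p_0(\theta)\exp\Big(-\frac14\sum_{s<t}(f(\theta,x_s,a_s)-r_s)^2\Big).
\]
The second is a feature map shared by all contexts.

\begin{assumption}\label{as:lin}
The player knows a map $\psi(x,a)$ into a Hilbert space and numbers $R,\delta\ge0$ and $\Gamma\ge1$ with the following properties. Some $w_*$ with $\|w_*\|\le R$ satisfies $|f_*(x,a)-\ip{w_*}{\psi(x,a)}|\le\delta$ for all $x,a$. Any $T$ values $\psi_1,\ldots,\psi_T$ of the map satisfy
\[
\ln\det\Big(I+\sum_{t=1}^T\psi_t\psi_t^\top\Big)\le\Gamma.
\]
\end{assumption}

Section~\ref{sec:finite} shows that every finite class has such a map. Write
\[
\psi_t=\psi(x_t,a_t),\qquad V_t=I+\sum_{s<t}\psi_s\psi_s^\top,\qquad\sigma_t(a)=\|\psi(x_t,a)\|_{V_t^{-1}},
\]
where $\|w\|_V^2=\ip{w}{Vw}$. Fix $\beta\ge1$. A \emph{repair} is a triple $(t,a,\varsigma)\in\{1,\ldots,T\}\times\{1,\ldots,A\}\times\{\pm1\}$. Let $\cE$ consist of all ordered lists $e$ of repairs with length $|e|\le R^2+(2+\delta)^2T$, and take
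\[
q_1(e)\propto(4AT)^{-|e|}.
\]
Model $e$ keeps a vector $w$, initially zero. At time $t$ it does the following.
\begin{enumerate}
\item For each repair $(t,a,\varsigma)$ in its list with $a\in\cA(x_t)$ and $\sigma_t(a)>0$, it sets
\begin{equation}
w\leftarrow w+\varsigma\beta\,V_t^{-1}\psi(x_t,a)/\sigma_t(a).\label{eq:repair}
\end{equation}
\item It announces
\[
C_t^e=\big\{g\in\cG(x_t):|g(a)-\ip{w}{\psi(x_t,a)}|\le\beta\sigma_t(a)+\delta\text{ for all }a\in\cA(x_t)\big\}.
\]
Here and below, an empty set is replaced by a fixed singleton in $\cG(x_t)$.
\item After $a_t$ is played, it takes a ridge step toward the forecast:
\begin{equation}
w\leftarrow\arg\min_{w'}\ \|w'-w\|_{V_t}^2+(\ip{w'}{\psi_t}-y_t)^2.\label{eq:ridge}
\end{equation}
\end{enumerate}

The reason for using sets is that even a correctly repaired vector may have cumulative squared error of order $\beta^2\Gamma$. With point predictions this error would enter the log partition function, and it would cost $\beta\sqrt{K\Gamma T}$ in Zhang's bound. With sets it will cost $\beta\sqrt{\Gamma T}$.

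\section{Theoretical Analysis}

Our conditions on the reward are slightly weaker than those of \cite{zhang}.

\begin{assumption}\label{as:noise}
For all $x$ we have $f_*(x,\cdot)\in\cG(x)\subset[-1,1]^{\cA(x)}$. Conditionally on everything up to and including $a_t$, the noise satisfies $\rE\exp(\rho\epsilon_t)\le\exp(\rho^2/2)$ for all $\rho\in\rR$.
\end{assumption}

We use a variant of Zhang's decoupling coefficient. It is centered at the mean prediction, and it does not require the action to be greedy.

\begin{definition}[Decoupling Coefficient]\label{def:dc}
For $\mu>0$, let $\dc(\mu)$ be the least $K\ge0$ such that, for every $x$ and every finitely supported random pair $(g,a)\in\cG(x)\times\cA(x)$,
\[
\rE[g(a)-\bar g(a)]\le\mu\,\rE(g(a')-\bar g(a'))^2+\frac K{4\mu}.
\]
Here $\bar g=\rE g$, and $a'$ is a copy of $a$ that is independent of $g$.
\end{definition}

The first part of the next lemma is the counterpart of \cite[Lemma 2]{zhang}.

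\begin{lemma}\label{lem:dc}
If each $\cG(x)$ lies in a subspace of dimension at most $K$, then $\dc(\mu)\le K$. If $\|\psi\|\le1$ and $\cG(x)=\{\ip{w}{\psi(x,\cdot)}:\|w\|\le1\}$, then $\dc(\mu)\le2\Gamma+4\mu^2/T$.
\end{lemma}

\begin{proof}
In both cases we can write $g(a)-\bar g(a)=\ip{u}{\phi(a)}$, where $u$ is determined by $g$. In the first case $\phi(a)\in\rR^K$. In the second case $\phi(a)=\psi(x,a)$ and $\rE\|u\|^2\le1$. Let $\Sigma=\rE\,\phi(a)\phi(a)^\top$. For $\kappa>0$ we have $\ip{u}{\phi}\le\mu\|u\|_{\Sigma+\kappa I}^2+\|\phi\|_{(\Sigma+\kappa I)^{-1}}^2/(4\mu)$. Therefore
\[
\rE[g(a)-\bar g(a)]\le\mu\,\rE(g(a')-\bar g(a'))^2+\mu\kappa\,\rE\|u\|^2+\frac{\tr(\Sigma(\Sigma+\kappa I)^{-1})}{4\mu}.
\]
Letting $\kappa\to0$ proves the first claim.

For the second claim take $\kappa=1/T$. Let $\phi_1,\ldots,\phi_T$ be independent copies of $\phi(a)$, and let $W_t=I+\sum_{s<t}\phi_s\phi_s^\top$. The matrix inverse is convex and decreasing, so $\rE W_t^{-1}\succeq(I+T\Sigma)^{-1}$. Since $v\le2\ln(1+v)$ on $[0,1]$,
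\[
\tr(\Sigma(\Sigma+I/T)^{-1})\le\rE\sum_{t=1}^T\|\phi_t\|_{W_t^{-1}}^2\le2\,\rE\ln\det W_{T+1}\le2\Gamma.\qedhere
\]
\end{proof}

Let $\rE_t$ denote expectation given everything up to and including $x_t$. Define the width, the Feel-Good term and the least squares term by
\[
b_t(a)=\max_{e\in\cE}\max_{g,g'\in C_t^e}|g(a)-g'(a)|,\quad
\FG_t^e=v_t^e-\rE_{e'\sim q_t}v_t^{e'},\quad
\LS_t^e=\|h_t^e\|_t^2+\rE_{e'\sim q_t}\|h_t^{e'}\|_t^2.
\]
The term $\LS_t^e$ measures disagreement among the models, and does not involve $f_*$.

\begin{lemma}\label{lem:decomp}
If $e$ is valid at time $t$, then for every $\mu>0$,
\[
\rE_t\,\reg_t\le\FG_t^e+\mu\,\LS_t^e+\frac{\dc(\mu)+1}{4\mu}+2\,\rE_t\,b_t(a_t).
\]
\end{lemma}

\begin{proof}
Drop $t$ and $x_t$ from the notation. Validity gives $\max_af_*(a)\le v^e$. Every model $e'$ satisfies $v^{e'}\le g^{e'}(a^{e'})+b(a^{e'})$. Thus
\[
\rE_t\,\reg_t\le\FG^e+\rE_{e'\sim q}h^{e'}(a^{e'})+\rE_{a\sim\pi}[\bar g(a)-f_*(a)+b(a)].
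\]
By Definition~\ref{def:dc}, the second term is at most $\mu\rE_{e'\sim q}\|h^{e'}\|^2+\dc(\mu)/(4\mu)$. Both $g^e$ and $f_*$ lie in $C^e$, so $\bar g(a)-f_*(a)\le|h^e(a)|+b(a)$. Finally, $|h^e(a)|\le\mu h^e(a)^2+1/(4\mu)$.
\end{proof}

Online aggregation controls the first two terms. This gives the following bound for arbitrary set-valued models, which is proved in Appendix~\ref{apx:master}.

\begin{proposition}\label{prop:master}
Run Algorithm~\ref{alg} under Assumption~\ref{as:noise}, and let $K\ge\max\{1,\dc(1/(300\lambda))\}$. Let $e_*$ be a random model, possibly depending on the whole run, that is almost surely valid at all times $t\le T$. Then
\[
\sum_{t=1}^T\rE\,\reg_t\le152\lambda KT+\frac2\lambda\,\rE\ln\frac1{q_1(e_*)}+2\sum_{t=1}^T\rE\,b_t(a_t).
\]
\end{proposition}

We state the main result first for finite classes. This case is derived in Section~\ref{sec:finite}.

\begin{theorem}\label{thm:finite}
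Let $\cF$ be a class of $N\ge2$ functions into $[-1,1]$ that contains $f_*$, satisfies \eqref{eq:embed}, and spans a space of dimension $d$. Let the noise be as in Assumption~\ref{as:noise}. Then Algorithm~\ref{alg}, with suitable models and parameters, satisfies
\[
\sum_{t=1}^T\rE\,\reg_t=O\Big(\sqrt T\,\min\Big\{\sqrt{K\ln N},\ \big(Kd\ln N\,\ln(2dT)\ln(AT)\big)^{1/4}\Big\}\Big).
\]
\end{theorem}

For a general prior, $\ln N$ is replaced by $-Z_T$, where
\[
Z_t=\rE\ln\rE_{\theta\sim p_0}\exp\Big(-\frac14\sum_{s=1}^t\big[(f(\theta,x_s,a_s)-r_s)^2-(f_*(x_s,a_s)-r_s)^2\big]\Big).
\]
This is the log partition function of \cite[Theorem 2]{zhang}, without its Feel-Good term and without its restriction on the support of the prior.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} with the models of Section~\ref{sec:models}, under Assumptions~\ref{as:lin} and~\ref{as:noise}. Let $K\ge\max\{1,\dc(1/(300\lambda))\}$ and $n\ge R^2+2\delta^2T-22Z_T$. Then
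\[
\sum_{t=1}^T\rE\,\reg_t\le152\lambda KT+\frac2\lambda\Big(1+\frac{n\ln(4AT)}{\beta^2}\Big)+6\beta\sqrt{\Gamma T}+4\delta T.
\]
\end{theorem}

The proof is in Appendix~\ref{apx:main}. In Zhang's theorem the log partition function is divided by $\lambda$. Here it is divided by $\lambda\beta^2/\ln(4AT)$, and the price $6\beta\sqrt{\Gamma T}$ does not involve $K$. The choice
\[
\beta=\max\Big\{1,\Big(\frac{Kn\ln(4AT)}{\Gamma}\Big)^{1/4}\Big\},\qquad
\lambda=\sqrt{\frac{1+n\ln(4AT)/\beta^2}{KT}}
\]
gives
\begin{equation}
\sum_{t=1}^T\rE\,\reg_t\le O\Big(\sqrt T\,\big(Kn\Gamma\ln(AT)\big)^{1/4}+\sqrt{(K+\Gamma)T}\Big)+4\delta T.\label{eq:tuned}
\end{equation}
For this choice it suffices that $K\ge1$ and $\dc(\mu)\le K$ for all $\mu\le\sqrt{KT}/300$.

\section{Examples}

\subsection{Finite Function Class}
\label{sec:finite}

First suppose that $\dc(\mu)\le K$ for all $\mu$, and that one of $N\ge2$ given functions is within a known distance $\delta$ of $f_*$ in the supremum norm. Let each function announce the points of $\cG(x_t)$ within distance $\delta$ of itself. Proposition~\ref{prop:master}, with a uniform prior and $\lambda=\sqrt{\ln N/(KT)}$, gives
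\begin{equation}
\sum_{t=1}^T\rE\,\reg_t\le154\sqrt{KT\ln N}+4\delta T.\label{eq:plain}
\end{equation}
For $\delta=0$ this is Zhang's bound, up to the constant.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\cG(x)$ be the convex hull of $\cF$ at $x$. We may assume $K\le d$, and Lemma~\ref{lem:dc} gives $\dc(\mu)\le K$. The first bound of the theorem is \eqref{eq:plain}. If $K\ln N\le d\ln(2dT)$, it implies the second bound, so assume the opposite.

Choose $f_1,\ldots,f_d\in\cF$ to maximize the absolute determinant of their coordinates in a fixed basis of the span. This is a barycentric spanner \cite{awerbuch}: by Cramer's rule, $f_*=\sum_ic_if_i$ with $|c_i|\le1$. Set $\psi=\sqrt d\,(f_1,\ldots,f_d)$ and $w_*=c/\sqrt d$. Since $\|\psi\|\le d$, the log determinant in Assumption~\ref{as:lin} is at most $d\ln(1+dT)$. The assumption thus holds with $R=1$, $\delta=0$ and $\Gamma=2d\ln(2dT)$. A uniform prior on $\cF$ has $-Z_T\le\ln N$. Apply \eqref{eq:tuned} with $n=1+22\ln N$. Its first term dominates, because $K=O(\Gamma)$ and $\Gamma=O(Kn)$.
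\end{proof}

\subsection{Sparse and Low-Rank Classes}

Let $f_*=\ip{w_*}{\psi}$, where $w_*$ and $\psi$ lie in the unit ball of $\rR^d$. Suppose that the features offered at each context span at most $K$ dimensions, with $K\le\min(A,d)$. Take $\cG(x)=\{\ip{w}{\psi(x,\cdot)}:\|w\|\le1\}$. Then $\dc(\mu)\le K$ and $\Gamma=O(d\ln(2T))$.

Suppose that $w_*$ lies in a set with a $T^{-1/2}$-net of size $N$, and let $p_0$ be uniform on the net. Keeping only the net point nearest to $w_*$ shows that $-Z_T\le\ln N+1/4$. For $s$-sparse vectors we can take $N\le\binom ds(3\sqrt T)^s$. The better of \eqref{eq:tuned} and \eqref{eq:plain} is then
\begin{equation}
\tilde O\Big(\sqrt T\,\min\big\{\sqrt{Ks},\ (Ksd\ln A)^{1/4}\big\}\Big).\label{eq:sparse}
\end{equation}
For example, if $A=K=d$ and $s=\sqrt d$, the bounds of \cite{aps12,foster,jin,zhang} are all of order $d^{3/4}\sqrt T$, whereas \eqref{eq:sparse} is of order $d^{5/8}\sqrt T$.

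The $p\times p$ matrices of rank at most $r$ and Frobenius norm at most one have such a net with $\ln N=O(rp\ln(2T))$, by \cite[Lemma 3.1]{candes}. With $K\le d=p^2$, we obtain regret $\tilde O(p^{5/4}(r\ln A)^{1/4}\sqrt T)$.

\subsection{Linear and Kernel Classes}

Now let $w_*$ and $\psi$ lie in the unit ball of any Hilbert space, with $\cG(x)$ as above. Let $p_0$ be the centered Gaussian process with covariance $\ip{\psi(x,a)}{\psi(x',a')}$. A Gaussian integral over the span of $\psi_1,\ldots,\psi_T$ gives
\begin{align*}
&-\ln\rE_{\theta\sim p_0}\exp\Big(-\frac14\sum_t(f(\theta,x_t,a_t)-r_t)^2\Big)\\
&\qquad=\min_w\Big[\frac{\|w\|^2}2+\frac14\sum_t(\ip{w}{\psi_t}-r_t)^2\Big]+\frac12\ln\det\Big(I+\frac12\sum_t\psi_t\psi_t^\top\Big).
\end{align*}
Taking $w=w_*$ yields $-Z_T\le(1+\Gamma)/2$, so we may use $n=23\Gamma$. Lemma~\ref{lem:dc} allows $K=\min(A,3\Gamma)$ in \eqref{eq:tuned}. The regret is therefore
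\[
O\Big(\sqrt{\Gamma T}\,\big(\min(A,\Gamma)\ln(AT)\big)^{1/4}\Big).
\]
For polynomial $A$, this replaces the usual $\Gamma\sqrt T$ bound of kernel UCB \cite{chowdhury} by $\Gamma^{3/4}\sqrt T$. In dimension $d$, taking $K=\min(A,d)$ recovers the bounds that Jin \cite{jin} obtains by repairs.

\section{Lower Bound}

In this section each action is identified with its feature vector, and the noise is standard Gaussian.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $2\le K\le\min(A,d)$, $1\le s\le d$ and $T\ge sd$ be integers. There is $\alpha\in(0,s^{-1/2}]$ such that every player suffers
\[
\sum_{t=1}^T\rE\,\reg_t\ge c\sqrt T\,\min\Big\{\sqrt{Ks},\ \big(Ksd\ln(\eu A/K)\big)^{1/4}\Big\}
\]
for some $w_*\in\{0,\alpha\}^d$ with at most $s$ nonzero entries and some adaptive adversary. In each round the adversary offers at most $A$ vectors in the unit ball of $\rR^d$, which span at most $K$ dimensions.
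\end{theorem}

Since $\ln A\le\ln(\eu A/K)(1+\ln d)$, this matches \eqref{eq:sparse} up to logarithms of $d$ and $T$. The class in the theorem has at most $(\eu d)^s$ members. Taking $s=\lfloor\ln N/\ln(\eu d)\rfloor$ shows that Theorem~\ref{thm:finite} is optimal in the same sense when $\ln(\eu d)\le\ln N\le d$ and $T\ge d^2$. Replacing $r_t$ by $(1+r_t)/2$ puts the instance in the normalization of \cite{zhang}, and increases $K$ and $d$ by at most one. For $s=d$ we recover the lower bounds of \cite{jin}. When $A\ge d^2$, we also remove the factor $\ln(2d)$ by which $\ln A$ is divided there.

The proof is in Appendix~\ref{apx:lower}. In outline, the support of $w_*$ is split into random pieces, one for each block of rounds. Within a block, the indicator of the current piece is hidden among posterior samples. All offered vectors are projected away from the directions that the player has used heavily in that block. This keeps the player's total reward small. The projection could also destroy the hidden action, and the main step is to show that the player knows too little to make that happen.

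\section{Conclusion}

We improved the regret bound of Feel-Good Thompson Sampling by using the dimension of the span of the function class, and we showed that the resulting rate is optimal up to logarithmic factors. The bounds of Zhang and of Jin are its two ends, at $\ln N\approx(d\ln A)/K$ and at $\ln N\approx d$. We leave open the remaining logarithmic factors, a polynomial-time implementation, and an extension to reinforcement learning.

\appendix

\section{Proof of Proposition~\ref{prop:master}}
\label{apx:master}

The regret is at most $2T$, so we may assume $\lambda\le1/2$. Define
\[
\ell_t^e=\eta(\bar g_t(a_t)-r_t)^2-\eta(g_t^e(a_t)-r_t)^2,\qquad
U_t=\rE_{e\sim q_t}\exp(\ell_t^e+\lambda v_t^e).
\]
The posterior update is $q_{t+1}(e)=q_t(e)\exp(\ell_t^e+\lambda v_t^e)/U_t$.

\begin{lemma}\label{lem:exp}
We have
\begin{equation}
\rE_t\ln U_t\le-\frac\eta2\,\rE_{e\sim q_t}\|h_t^e\|_t^2+\lambda\,\rE_{e\sim q_t}v_t^e+2\lambda^2.\label{eq:norm}
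\end{equation}
For each fixed $e$, on the event that $e$ is valid at time $t$,
\begin{equation}
\rE_t\exp\Big(-\ell_t^e+\frac\eta2\|h_t^e\|_t^2\Big)\le1.\label{eq:valid}
\end{equation}
\end{lemma}

\begin{proof}
Write $h=h_t^e(a_t)$ and $\Delta=f_*(x_t,a_t)-\bar g_t(a_t)$. Then $|h|,|\Delta|\le2$ and
\[
\ell_t^e=\eta(2h\Delta-h^2)+2\eta h\epsilon_t.
\]
We use the inequality $\exp(X)\le1+X+X^2$ for $|X|\le1$.

Averaging over the noise gives $\rE_tU_t\le\rE_{a_t\sim\pi_t}\rE_{e\sim q_t}\exp(X)$, where
\[
X=2\eta h\Delta-\eta(1-2\eta)h^2+\lambda v_t^e.
\]
Here $|X|\le6\eta|h|+\lambda\le1$, so $X^2\le72\eta^2h^2+2\lambda^2$. For each action, $h$ has mean zero under $e\sim q_t$, and $\Delta$ does not depend on $e$. Hence
\[
\rE_tU_t\le1-\eta(1-74\eta)\,\rE_{e\sim q_t}\|h_t^e\|_t^2+\lambda\,\rE_{e\sim q_t}v_t^e+2\lambda^2.
\]
Since $\ln U_t\le U_t-1$ and $74\eta\le1/2$, this proves \eqref{eq:norm}.

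Similarly, $\rE_t\exp(-\ell_t^e)\le\rE_{a_t\sim\pi_t}\exp(X')$, where $X'=-2\eta h\Delta+\eta(1+2\eta)h^2$ satisfies $|X'|\le7\eta|h|\le1$. If $e$ is valid, then \eqref{eq:proj} gives $\rE_{a_t\sim\pi_t}h\Delta\ge\|h_t^e\|_t^2$. Therefore
\[
\rE_t\exp(-\ell_t^e)\le1-\eta(1-51\eta)\|h_t^e\|_t^2\le\exp\big(-\eta\|h_t^e\|_t^2/2\big).\qedhere
\]
\end{proof}

For each fixed $e$, let
\[
M^e=\one\{e\text{ is valid at all }t\le T\}\,\exp\sum_{t=1}^T\Big(-\ell_t^e+\frac\eta2\|h_t^e\|_t^2\Big).
\]
Validity at time $t$ is determined before $a_t$ is drawn, so iterating \eqref{eq:valid} gives $\rE M^e\le1$. It follows that $\rE[q_1(e_*)M^{e_*}]\le\sum_eq_1(e)\,\rE M^e\le1$. By Jensen's inequality,
\begin{equation}
\rE\sum_{t=1}^T\Big(-\ell_t^{e_*}+\frac\eta2\|h_t^{e_*}\|_t^2\Big)\le\rE\ln\frac1{q_1(e_*)}.\label{eq:star}
\end{equation}
On the other hand, $q_{T+1}(e_*)\le1$ means that on every run
\[
\sum_{t=1}^T(\ell_t^{e_*}+\lambda v_t^{e_*})\le\ln\frac1{q_1(e_*)}+\sum_{t=1}^T\ln U_t.
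\]
Take expectations, apply \eqref{eq:norm}, add \eqref{eq:star}, and divide by $\lambda$. With $\mu=\eta/(2\lambda)=1/(300\lambda)$, the result is
\[
\rE\sum_{t=1}^T\big(\FG_t^{e_*}+\mu\,\LS_t^{e_*}\big)\le\frac2\lambda\,\rE\ln\frac1{q_1(e_*)}+2\lambda T.
\]
Lemma~\ref{lem:decomp} holds on every run for all valid models at once, so it applies to $e_*$. The proposition follows because $(K+1)/(4\mu)+2\lambda=(75K+77)\lambda\le152K\lambda$.

\section{Proof of Theorem~\ref{thm:main}}
\label{apx:main}

The first lemma is the usual aggregation bound, as in \cite{zhang}.

\begin{lemma}\label{lem:forecast}
We have $\rE\sum_{t=1}^T(y_t-f_*(x_t,a_t))^2\le-11Z_T$.
\end{lemma}

\begin{proof}
Let $\Delta=f(\theta,x_t,a_t)-f_*(x_t,a_t)$. Let $\Delta'$ be the same difference after $f$ is truncated to $[-1,1]$, so that $|\Delta'|\le\min(2,|\Delta|)$. By Jensen's inequality and Assumption~\ref{as:noise},
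\[
Z_t-Z_{t-1}=\rE\ln\rE_{\theta\sim p_t}\exp\Big(-\frac{\Delta^2}4+\frac{\Delta\epsilon_t}2\Big)\le\rE\ln\rE_{\theta\sim p_t}\exp\Big(-\frac{\Delta'^2}8\Big)\le-\frac3{32}\,\rE\,\rE_{\theta\sim p_t}\Delta'^2.
\]
The last step uses $\exp(-v)\le1-3v/4$ on $[0,1/2]$. Since $\rE_{\theta\sim p_t}\Delta'=y_t-f_*(x_t,a_t)$ and $Z_0=0$, summing over $t$ proves the claim.
\end{proof}

The next lemma applies the repair argument of \cite{jin} to the forecasts.

\begin{lemma}\label{lem:repair}
On every run there is $e_*\in\cE$ that is valid at all times and satisfies
\[
\beta^2|e_*|\le R^2+\sum_{t=1}^T(y_t-\ip{w_*}{\psi_t})^2.
\]
\end{lemma}

\begin{proof}
Fix the realized sequence $(x_t,a_t,y_t)$, and build a list while following the vector $w$ that it produces. At time $t$, as long as some action satisfies
\[
|\ip{w_*-w}{\psi(x_t,a)}|>\beta\sigma_t(a),
\]
take the first such $a$, let $\varsigma$ be the sign of the inner product, append $(t,a,\varsigma)$ and apply \eqref{eq:repair}. Such an action has $\sigma_t(a)>0$. The repair changes the potential $\|w-w_*\|_{V_t}^2$ by
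\[
-2\beta\,|\ip{w_*-w}{\psi(x_t,a)}|/\sigma_t(a)+\beta^2<-\beta^2.
\]
The repairs at time $t$ therefore stop. At that point the announced set contains $f_*(x_t,\cdot)$, by Assumption~\ref{as:lin}.

Let $F$ be the objective in \eqref{eq:ridge} and $w^+$ its minimizer. Then $F(w_*)=F(w^+)+\|w_*-w^+\|_{V_{t+1}}^2$ and $F(w^+)\ge0$. Hence
\[
\|w^+-w_*\|_{V_{t+1}}^2\le\|w-w_*\|_{V_t}^2+(y_t-\ip{w_*}{\psi_t})^2.
\]
The potential starts at no more than $R^2$ and stays nonnegative, which proves the bound on $|e_*|$. Each summand is at most $(2+\delta)^2$ and $\beta\ge1$, so the list belongs to $\cE$.
\end{proof}

The two lemmas give $\beta^2\,\rE|e_*|\le R^2+2\delta^2T-22Z_T\le n$. There are $(2AT)^j$ lists of length $j$, so the normalizing constant of $q_1$ is at most $2$. Thus
\[
\rE\ln\frac1{q_1(e_*)}\le\ln2+\frac{n\ln(4AT)}{\beta^2}.
\]
The widths satisfy $b_t(a)\le\min\{2,2\beta\sigma_t(a)+2\delta\}\le2\beta\min\{1,\sigma_t(a)\}+2\delta$. Moreover,
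\[
\sum_{t=1}^T\min\{1,\sigma_t(a_t)^2\}\le2\sum_{t=1}^T\ln(1+\sigma_t(a_t)^2)=2\ln\det V_{T+1}\le2\Gamma.
\]
By the Cauchy--Schwarz inequality, $2\sum_tb_t(a_t)\le4\beta\sqrt{2\Gamma T}+4\delta T$. Proposition~\ref{prop:master} now gives the theorem.

\section{Proof of Theorem~\ref{thm:lower}}
\label{apx:lower}

We first treat action sets of unrestricted rank.

\begin{proposition}\label{prop:base}
There is a universal $\gamma\in(0,1/8]$ with the following property. Let $k,m,L,A,T$ be positive integers with
\begin{equation}
L\ge1/\gamma,\qquad mL\le\gamma k,\qquad\ln(A/k)\ge(1+L/m)/\gamma,\qquad T\ge kmL.\label{eq:cond}
\end{equation}
Then there is $\alpha\in(0,\sqrt{k/T}]$ such that every player has expected regret at least $\frac18\sqrt{\gamma kLT}$, for some $w_*\in\{0,\alpha\}^k$ with at most $2mL$ nonzero entries and some adversary that offers at most $A$ vectors from the unit ball of $\rR^k$ in each round.
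\end{proposition}

We bound the regret averaged over a random $w_*$. The adversary will not depend on the player's strategy, so we may fix the player's random seed. The letter $C$ denotes universal constants that do not depend on $\gamma$.

\subsection{The Adversary}

Set
\[
B=\lfloor T/m\rfloor,\qquad\tau=\frac{2B}{\gamma k},\qquad\alpha^2=\frac1{m\tau},\qquad p=\frac{mL}k.
\]
Then $mB\ge T/2$, $\tau\ge2$, $\alpha^2\le k/T$ and $p\le\gamma$. Draw independent labels $J_1,\ldots,J_k\in\{0,\ldots,m\}$, with $\rP(J_i=j)=L/k$ for each $j\ge1$. Let $z_j\in\{0,1\}^k$ be the indicator of $\{i:J_i=j\}$, and put
\[
u=z_1+\cdots+z_m,\qquad w_*=\alpha u.
\]
The game has $m$ blocks of $B$ rounds. In any remaining rounds only the zero vector is offered. Let $\cH_j$ record $z_1,\ldots,z_{j-1}$ and everything generated in the three steps below during blocks $1,\ldots,j-1$. Let $\nu_j$ be the law of $z_j$ given $\cH_j$, and let $\bar u_j=\rE[u\mid\cH_j]$. Block $j$ runs as follows.
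\begin{enumerate}
\item Draw $\iota$ uniformly from $\{1,\ldots,A\}$ and set $\xi_\iota=z_j$. Draw the other candidates $\xi_a$ independently from $\nu_j$.
\item In round $t$, let $G_t=\sum_s\psi_s\psi_s^\top$, summed over the vectors already played in this block. Let $Q_t$ be the orthogonal projection onto the span of $\bar u_j$ and the eigenvectors of $G_t$ with eigenvalue greater than $\tau-1$. Offer the vectors
\[
\one\{\|\xi_a\|^2\le2L\}\,\frac{(I-Q_t)\xi_a}{\sqrt{2L}},\qquad a=1,\ldots,A.
\]
\item Let $G$ be the sum of $\psi_t\psi_t^\top$ over the whole block. Privately draw $Y'\sim\cN((\tau I-G)w_*,\tau I-G)$, and set $Y_j=Y'+\sum_tr_t\psi_t$, again summing over the block.
\end{enumerate}
A played vector has norm at most one, and it lies in the invariant subspace on which $G_t\preceq(\tau-1)I$. By induction $G\preceq\tau I$, so step 3 is well defined. Since $\tr\,G_t\le B$, at most $2B/\tau=\gamma k$ eigenvalues exceed $\tau-1$. As $\gamma k\ge1$, we obtain
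\begin{equation}
G\preceq\tau I,\qquad\mathrm{rank}(Q_t)\le2\gamma k.\label{eq:cap}
\end{equation}

\subsection{The Posterior}

Step 3 completes the player's observations to an experiment that does not depend on the actions. Write $J=(J_1,\ldots,J_k)$ and $\xi=(\xi_1,\ldots,\xi_A)$. Let $O$ consist of the rewards of block $j$ and $Y'$.

\begin{lemma}\label{lem:post}
Given $(J,\cH_j,\iota,\xi)$, the vector $Y_j$ has law $\cN(\tau\alpha u,\tau I)$. Given $Y_j$ as well, the law of $O$ depends only on $(\cH_j,\xi,Y_j)$. The law of $J$ given $\cH_j$, or given $(\cH_j,Y_j)$, is a product over $i$. Its $i$-th factor depends only on the $i$-th coordinates of the vectors $z_l$ and $Y_l$ that are conditioned on.
\end{lemma}

\begin{proof}
Fix $(\cH_j,\xi)$. The actions offered and played are then functions of the earlier rewards in the block. For any $w\in\rR^k$, let $P_w$ be the law of $O$ when steps 2 and 3 are run with parameter $w$. Multiplying Gaussian likelihood ratios gives
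\[
\frac{dP_w}{dP_0}=\exp\Big(\sum_tr_t\ip{w}{\psi_t}-\frac{\|w\|_G^2}2+\ip{w}{Y'}-\frac{\|w\|_{\tau I-G}^2}2\Big)=\exp\Big(\ip{w}{Y_j}-\frac{\tau\|w\|^2}2\Big).
\]
This integrates to one for every $w$. Hence $Y_j\sim\cN(0,\tau I)$ under $P_0$, and $Y_j\sim\cN(\tau w,\tau I)$ under $P_w$. The ratio is a function of $Y_j$, so the law of $O$ given $Y_j$ does not depend on $w$.

Given $\cH_j$ and $z_j$, the pair $(\iota,\xi)$ is independent of $J$. As a function of $J$, the likelihood of the record of block $j$ is thus proportional to
\[
\prod_{i=1}^k\one\big\{z_{j,i}=\one\{J_i=j\}\big\}\,\exp\big(\one\{J_i\ne0\}(\alpha Y_{j,i}-\tau\alpha^2/2)\big).
\]
The likelihood of $Y_j$ alone is proportional to the product of the exponential factors. The remaining claims follow by induction on $j$.
\end{proof}

In particular, $\nu_j$ and $\bar u_j$ can be computed without knowing the player's strategy. Also, the tuples $(J_i,Y_{1,i},\ldots,Y_{m,i})$ are independent over $i$. Fix a block $j$, and write
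\[
z=z_j,\qquad\hat z=\rE[z\mid\cH_j,Y_j],\qquad\zeta=z-\hat z,\qquad\omega(v)=\frac{\rP(z=v\mid\cH_j,Y_j)}{\nu_j(v)},
\]
where $v$ ranges over the support of $\nu_j$.

\begin{lemma}\label{lem:mom}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\rE\ip{z}{u-\bar u_j}\ge L/2$ and $\rE\|\hat z\|^2\le CL^2/k$.
\item[(b)] $\rE\|z\|^4\le2L^2$, $\rE\|\zeta\|^4\le2L^2$ and $\rP(\|z\|^2>2L)\le1/L$.
\item[(c)] $\rP(\omega(z)>A/k)\le\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Lambda_{j,i}=\exp\sum_{l\le j}(\alpha Y_{l,i}-\tau\alpha^2/2)$. Since $m\tau\alpha^2=1$, its first two moments given $J$ are at most $\eu$ and $\eu^3$. Suppose that $J_i\notin\{1,\ldots,j-1\}$. Keeping only the label $0$ in the denominator of Bayes' formula gives
\[
\bar u_{j,i}\le\frac p{1-p}\,\Lambda_{j-1,i},\qquad\hat z_i\le\frac{L}{k(1-p)}\,\Lambda_{j,i}.
\]
For all other coordinates $\hat z_i=0$. This proves the second claim. For the first, $p\le1/8$ gives
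\[
\rE\ip{z}{u-\bar u_j}=\sum_{i=1}^k\frac Lk\,\rE[1-\bar u_{j,i}\mid J_i=j]\ge L(1-\eu/7)\ge L/2.
\]

(b) Each of $\|z\|^2$ and $\|\zeta\|^2$ is a sum of $k$ independent variables in $[0,1]$ with mean at most $L/k$. Each sum therefore has mean and variance at most $L$. This gives the moment bounds, and Chebyshev's inequality gives the tail bound.

(c) The expectation $\rE\ln\omega(z)$ is the mutual information between $z$ and $Y_j$ given $\cH_j$. By Lemma~\ref{lem:post}, it is a sum over coordinates. The $i$-th term is at most the average relative entropy of the law of $Y_{j,i}$ given $z_i$ with respect to any reference law. Take as reference the law given $z_i=0$, which is a mixture of $\cN(0,\tau)$ and $\cN(\tau\alpha,\tau)$. The law given $z_i=1$ is $\cN(\tau\alpha,\tau)$. By convexity, its relative entropy is at most $\tau\alpha^2/2=1/(2m)$. Since $\rP(z_i=1)=L/k$, we obtain $\rE\ln\omega(z)\le L/(2m)$.

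The negative part of $\ln\omega(z)$ has mean at most one, because $\omega\ln(1/\omega)\le1$. The positive part thus has mean at most $1+L/m$. Markov's inequality and \eqref{eq:cond} prove the claim.
\end{proof}

We can now show that the projection removes little of the hidden candidate, even though $Q_t$ depends on the list $\xi$ that contains it.

\begin{lemma}\label{lem:key}
In every round $t$ of block $j$, we have $\rE\|Q_tz\|^2\le C\sqrt\gamma\,L$.
\end{lemma}

\begin{proof}
Condition on $(\cH_j,Y_j)$. By Lemma~\ref{lem:post}, the pair $(\iota,\xi)$ has probability mass function $A^{-1}\omega(\xi_\iota)\prod_a\nu_j(\xi_a)$, and the law of $Q_t$ given $(\iota,\xi)$ depends only on $\xi$. Let $\rE'$ denote expectation when all $\xi_a$ are drawn independently from $\nu_j$, and $Q_t$ is drawn from that same conditional law. Summing over $\iota$ gives
\[
\rE\big[\|Q_t\zeta\|^2\,\one\{\omega(z)\le A/k\}\mid\cH_j,Y_j\big]=\rE'\tr(Q_tM)\le\big(2\gamma k\;\rE'\|M\|_F^2\big)^{1/2},
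\]
where the inequality uses \eqref{eq:cap}, and
\[
M=\frac1A\sum_{a=1}^A\omega(\xi_a)\,\one\{\omega(\xi_a)\le A/k\}\,(\xi_a-\hat z)(\xi_a-\hat z)^\top.
\]
The coordinates of $z$ are conditionally independent, so
\[
0\preceq\rE'M\preceq\rE[\zeta\zeta^\top\mid\cH_j,Y_j]\preceq\mathrm{diag}(\hat z).
\]
Thus $\|\rE'M\|_F\le\|\hat z\|$. Under $\rE'$, the matrix $M$ is an average of $A$ independent and identically distributed terms. Hence
\[
\rE'\|M\|_F^2\le\|\hat z\|^2+\frac1A\cdot\frac Ak\,\rE'\big[\omega(\xi_1)\|\xi_1-\hat z\|^4\big]=\|\hat z\|^2+\frac1k\,\rE\big[\|\zeta\|^4\mid\cH_j,Y_j\big].
\]
By Lemma~\ref{lem:mom}, the right side has mean at most $CL^2/k$. Jensen's inequality then gives
\[
\rE\big[\|Q_t\zeta\|^2\,\one\{\omega(z)\le A/k\}\big]\le C\sqrt\gamma\,L.
\]
The event $\omega(z)>A/k$ contributes at most $(\gamma\,\rE\|\zeta\|^4)^{1/2}\le\sqrt{2\gamma}\,L$. Finally, $\|Q_tz\|^2\le2\|Q_t\zeta\|^2+2\|\hat z\|^2$, and $\rE\|\hat z\|^2\le CL^2/k\le C\gamma L$.
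\end{proof}

\subsection{The Regret}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
For a round $t$ in block $j$, let $\tilde z_t=\one\{\|z_j\|^2\le2L\}(I-Q_t)z_j$. The hidden action $\iota$ has mean reward $X_t=\alpha\ip{\tilde z_t}{u}/\sqrt{2L}$. Lemma~\ref{lem:mom}(b), Lemma~\ref{lem:key} and $L\ge1/\gamma$ give
\[
\rE\|z_j-\tilde z_t\|^2\le\rE\|Q_tz_j\|^2+\sqrt{2L}\le C\sqrt\gamma\,L.
\]
Let $D_j=\bar u_{j+1}-\bar u_j$. Both $z_j$ and $\tilde z_t$ are determined by $\cH_{j+1}$, and $\tilde z_t$ is orthogonal to $\bar u_j$. Therefore
\[
\rE\ip{\tilde z_t}{u}=\rE\ip{\tilde z_t}{D_j}=\rE\ip{z_j}{u-\bar u_j}-\rE\ip{z_j-\tilde z_t}{D_j}\ge\frac L2-C\gamma^{1/4}\big(L\,\rE\|D_j\|^2\big)^{1/2}.
\]
The $D_j$ are martingale differences, so $\sum_j\rE\|D_j\|^2\le\rE\|u\|^2=mL$. Summing over the rounds and using the Cauchy--Schwarz inequality, we obtain
\[
\sum_{t=1}^{mB}\rE X_t\ge\alpha mB\sqrt{L/2}\,\Big(\frac12-C\gamma^{1/4}\Big).
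\]

The player earns much less. By \eqref{eq:cap}, $\sum_t\ip{w_*}{\psi_t}^2\le m\tau\alpha^2\|u\|^2$. Hence
\[
\rE\sum_{t=1}^{mB}|\ip{w_*}{\psi_t}|\le\alpha\sqrt{mB\cdot m\tau\cdot mL}=\alpha mB\sqrt{2p/\gamma}\le\sqrt2\,\alpha mB.
\]

It remains to enforce sparsity. By Chebyshev's inequality, $\rP(\|u\|^2>2mL)\le1/(mL)$. Since $|X_t|\le\alpha\|u\|$, this event contributes at most $\alpha$ to $\rE X_t$. Using $\reg_t\ge X_t-\ip{w_*}{\psi_t}$, we get
\[
\rE\Big[\one\{\|u\|^2\le2mL\}\sum_{t=1}^T\reg_t\Big]\ge\alpha mB\Big(\sqrt{L/2}\,\Big(\frac12-C\gamma^{1/4}\Big)-3\Big).
\]
Because $L\ge1/\gamma$, the right side is at least $\alpha mB\sqrt L/4$ once $\gamma$ is a small enough universal constant. Also $\alpha mB=\sqrt{\gamma kmB/2}\ge\frac12\sqrt{\gamma kT}$. So some fixed $u$ with $\|u\|^2\le2mL$ has conditional expected regret at least $\frac18\sqrt{\gamma kLT}$. Given $u$, the labels are part of the adversary's private randomness.
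\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We play several games in succession, on disjoint groups of at most $K$ coordinates. A game reveals nothing about the parameters of later groups. Once the earlier instances are fixed, the player therefore acts in the next game as a randomized player with no knowledge of its parameter. Thus hard instances can be chosen one after another, and their lower bounds add.

Let $g=\lfloor d/K\rfloor\ge d/(2K)$ and $s_1=sK/d\le\min(s,K)$. Define the constants
\[
c_1=\exp(-1-1/\gamma),\qquad c_2=\gamma c_1/4,\qquad C_0=(2/(c_2\gamma))^2.
\]

\emph{Case $s_1\ge C_0$.} Let $\Lambda=\min\{s_1,\ln(\eu A/K)\}\ge1$. Use $g$ games from Proposition~\ref{prop:base}, with horizon $T_0=\lfloor T/g\rfloor\ge sK$ and
\[
k=\lfloor c_1K\rfloor,\qquad m=\big\lceil\sqrt{s_1/\Lambda}\,\big\rceil,\qquad L=\big\lfloor c_2\sqrt{s_1\Lambda}\,\big\rfloor.
\]
Each rounding changes its argument by a factor of at most two. Thus $L\ge1/\gamma$, $mL\le2c_2s_1\le\gamma k$, and $kmL\le sK\le T_0$. Also $L/m\le\gamma\Lambda$, so
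\[
\ln(A/k)\ge\ln(\eu A/K)+1/\gamma\ge(1+L/m)/\gamma.
\]
This verifies \eqref{eq:cond}. The combined parameter has at most $2gmL\le4c_2s\le s$ nonzero entries, and $\alpha^2\le k/T_0\le1/s$. The total regret is at least
\[
\frac g8\sqrt{\gamma kLT_0}\ge c\sqrt{dT}\,(s_1\Lambda)^{1/4}=c\sqrt T\,\min\Big\{\sqrt{Ks},\ \big(Ksd\ln(\eu A/K)\big)^{1/4}\Big\}.
\]

\emph{Case $s_1<C_0$.} Use $g'=\min(s,g)\ge s/(2C_0)$ ordinary $K$-armed games, with horizon $T_0=\lfloor T/g'\rfloor\ge sK$. The actions are basis vectors. One has mean $\alpha=\frac14\sqrt{K/T_0}\le s^{-1/2}$, and the others have mean zero. We recall the standard argument \cite{auer}. Let $n_i$ be the expected number of plays of arm $i$ when all means are zero. By Pinsker's inequality, when arm $i$ is the good one its expected number of plays is at most $n_i+\frac12T_0\alpha\sqrt{n_i}$. The average of this over $i$ is at most $T_0/K+T_0/8\le5T_0/8$. Some choice of $i$ therefore causes regret at least $\frac38\alpha T_0$. The total is at least $\frac3{32}g'\sqrt{KT_0}\ge c\sqrt{KsT}$, which completes the proof.
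\end{proof}

\begin{thebibliography}{99}

\bibitem{aps12} Y.~Abbasi-Yadkori, D.~P\'al, and Cs.~Szepesv\'ari. Online-to-confidence-set conversions and application to sparse stochastic bandits. In \emph{AISTATS}, 2012.

\bibitem{appel} A.~Appel and V.~Kosoy. Regret bounds for robust online decision making. In \emph{COLT}, 2025.

\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.

\bibitem{awerbuch} B.~Awerbuch and R.~Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In \emph{STOC}, 2004.

\bibitem{bcc} F.~Bacchiocchi, T.~Cesari, and R.~Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

\bibitem{bendavid} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

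\bibitem{candes} E.~J. Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory}, 2011.

\bibitem{chowdhury} S.~R. Chowdhury and A.~Gopalan. On kernelized multi-armed bandits. In \emph{ICML}, 2017.

\bibitem{chu} W.~Chu, L.~Li, L.~Reyzin, and R.~E. Schapire. Contextual bandits with linear payoff functions. In \emph{AISTATS}, 2011.

\bibitem{foster} D.~J. Foster and A.~Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.

\bibitem{jin} T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

\bibitem{ligu} X.~Li and Q.~Gu. Variance-aware Feel-Good Thompson Sampling for contextual bandits. In \emph{NeurIPS}, 2025.

\bibitem{lizhaogu} X.~Li, Q.~Zhao, and Q.~Gu. High-probability regret bounds for Feel-Good Thompson Sampling. arXiv:2610.19513, 2026.

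\bibitem{neu} G.~Neu, M.~Papini, and L.~Schwartz. Optimistic information directed sampling. In \emph{COLT}, 2024.

\bibitem{vovk} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.

\bibitem{zhang} T.~Zhang. Feel-Good Thompson Sampling for contextual bandits and reinforcement learning. arXiv:2110.00871, 2021.

\bibitem{zhu} Y.~Zhu, D.~J. Foster, J.~Langford, and P.~Mineiro. Contextual bandits with large action spaces: made practical. In \emph{ICML}, 2022.

\end{thebibliography}

\end{document}
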